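# Sharp node counts for box convexification in semi-infinite programming, and smaller feasible discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Convexification methods keep their iterates feasible for a semi-infinite program by imposing the constraint, with an offset, at the vertices of boxes. We study how many nodes this takes. The index set is $[0,1]^p$, the pure second derivatives of the constraint in the index variables are at least $-\alpha$, and the permitted offset is $\epsilon$. Put $\rho=\alpha p/\epsilon$. With the usual vertex bound and a common $\alpha$, every cover by axis-parallel boxes needs at least $(\rho/8)^{p/2}$ nodes, so the uniform grid is asymptotically optimal. With the best pointwise offset for a single box, the constant 8 becomes $12.73\ldots$, a number determined by Dawson's integral, and this is sharp as $p,\rho\to\infty$. We then construct node sets from covering codes that guarantee feasibility with at most $(\rho/15.3)^{p/2}$ nodes for large $p$ and $\rho$, exponentially fewer than either box bound allows. Explicit sets improve on the usual vertex bound for $p=2,3,4$ and small $\epsilon$. Finally, no deterministic method that queries derivatives and local convexification parameters can reach the constant 18.7 in the worst case.

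**Keywords** Semi-infinite programming · Convexification · Feasible discretization · Covering codes · Lower bounds

## 1 Introduction

We study the semi-infinite programming (SIP) problem

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\ \ t\in T=[0,1]^p, \tag{1}
$$

where $X\subset\mathbb R^n$ is convex and compact, $f$ is locally Lipschitz and $g$ is twice continuously differentiable. A number $\alpha>0$ is given such that

$$
\frac{\partial^2 g}{\partial t_i^2}(x,t)\ge-\alpha\quad\text{on } X\times T,\qquad i=1,\dots,p. \tag{2}
$$

No bound on the mixed derivatives is given. For a finite set $E\subset T$ of *nodes* and an *offset* $\epsilon>0$, consider

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,v)+\epsilon\le0,\ \ v\in E. \tag{3}
$$

How small can $E$ be if (2) is to guarantee that all feasible points of (3) are feasible for (1)?

Discretization without an offset gives outer approximations. Their convergence rates were studied by Still [19], and a recent method for nonsmooth problems is given in [5]. Feasible points can be obtained from interval extensions [4], from a restricted right-hand side combined with global lower level solves [13], or from adaptive convexification [8, 18], which builds on the αBB method [2].

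Wang and Yuan [21] add a quadratic term that makes the constraint convex in $t$ on each cell, so that only vertices have to be checked. Pang and Wu [16] combine this relaxation with a proximal bundle method for nonsmooth objectives. They develop the case $p=1$, where a cell of length $h$ has offset $\alpha h^2/8$, and they also test problems with $p=2$. The size of their quadratic subproblems is independent of the number of nodes, but each evaluation of the relaxed constraint visits every node. On a box $B$ the corresponding offset is $\alpha(\operatorname{diam}B)^2/8$. Hasan [9] and Bajaj and Hasan [3] use this vertex bound in global optimization and exploit the fact that it needs only (2).

Throughout the paper,

$$
\rho:=\alpha p/\epsilon .
$$

Node counts have the form $(\rho/\kappa)^{p/2}$, so a larger constant $\kappa$ saves a factor exponential in $p$. Krieg [10] established this order of growth for functions whose partial derivatives up to order two are bounded. The uniform grid gives $\kappa=8$. In the other direction, balls of radius $\sqrt{2\epsilon/\alpha}$ around the nodes must cover $T$, and comparing volumes gives $\kappa\le4\pi e=34.15\ldots$. If the whole Hessian is bounded below by $-\alpha I$, the thin coverings of Rogers [17] attain this value asymptotically. That argument does not apply under (2), which leaves the smallest eigenvalue unbounded. We know of no published improvement of the range $[8,4\pi e]$ under (2).

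Our aim is to find exactly what box bounds can achieve and then to go past them. The results are as follows.

- With the vertex bound and the common parameter $\alpha$, every cover by axis-parallel boxes has at least $(\rho/8)^{p/2}$ vertices. The boxes may overlap and share vertices in any way (Theorem 1).
- If each index may use its own box and the best pointwise offset for that box, the sharp constant as $p,\rho\to\infty$ is $12.73\ldots$ (Theorems 1 and 2).
- For large $p$ and $\rho$, there are node sets of size at most $(\rho/15.3)^{p/2}$ that guarantee feasibility (Theorem 3). This saves a factor of more than $1.38^p$ over the vertex bound and more than $1.09^p$ over the pointwise box bound. For $p=2,3,4$, explicit sets save about 13%, 25% and 35% over the vertex bound as $\epsilon\to0$ (Theorem 4).

We also show that the constant 15.3 cannot be raised to 18.7, even by a deterministic adaptive method with exact local convexification parameters (Theorem 5). We do not determine the best constant between these two values.

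Section 2 defines the offsets. Section 3 treats box bounds, Section 4 constructs the new node sets, and Section 5 proves the general lower bound. Section 6 concludes.

We write $\#E$ for the cardinality of $E$, and $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms. The Clarke subdifferential is $\partial f$ and the normal cone of $X$ is $N_X$. All boxes are axis-parallel.

## 2 Preliminaries

We first define the smallest valid offset of a node set. We then define the two offsets that can be certified with boxes.

### 2.1 Valid offsets

Let $\mathcal S_\alpha$ be the set of continuous functions $\phi:T\to\mathbb R$ such that $\phi+\frac\alpha2\|\cdot\|^2$ is convex in each coordinate separately. Condition (2) says that $g(x,\cdot)\in\mathcal S_\alpha$ for all $x\in X$.

**Definition 1** For a nonempty finite set $E\subset T$, let

$$
D(E):=\sup_{\phi\in\mathcal S_\alpha}\Big(\max_T\phi-\max_E\phi\Big).
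$$

Let $N(\epsilon)$ be the least $\#E$ with $D(E)\le\epsilon$.

**Definition 2** (cf. [16, Definition 8]) A point $x\in X$ is an *$\epsilon$-KKT point* of (1) if there are $\lambda_i\ge0$ and $t^i\in T$ such that

$$
0\in\partial f(x)+\sum_{i=1}^{n+1}\lambda_i\nabla_xg(x,t^i)+N_X(x)
$$

and $g(x,t^i)\in[-\epsilon,0]$ whenever $\lambda_i>0$.

If $D(E)\le\epsilon$, then every feasible point of (3) is feasible for (1). Moreover, every KKT point of (3) is an $\epsilon$-KKT point of (1). Indeed, active nodes satisfy $g(x,v)=-\epsilon$, and Carathéodory's theorem limits the number of multipliers.

All our upper bounds rest on the following one-dimensional estimate.

**Lemma 1** *Let $\phi\in\mathcal S_\alpha$, $t\in T$ and $t_i=(1-\lambda)a+\lambda b$, where $0\le a\le b\le1$ and $\lambda\in[0,1]$. Let $t^a$ and $t^b$ be obtained from $t$ by replacing $t_i$ with $a$ and $b$. Then*

$$
\phi(t)\le(1-\lambda)\phi(t^a)+\lambda\phi(t^b)+\frac\alpha2(t_i-a)(b-t_i).
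$$

*Proof* Use convexity in coordinate $i$ and the identity $(1-\lambda)a^2+\lambda b^2-t_i^2=(t_i-a)(b-t_i)$. □

### 2.2 Box offsets

A box $B=\prod_i[a_i,b_i]$ is an *$E$-box* if all its vertices lie in $E$. For $a\le s\le b$, put

$$
c_1(s;a,b):=\frac{(b-a)^2}{4},\qquad c_2(s;a,b):=(s-a)(b-s).
$$

For $j=1,2$, define

$$
C_j(t,E):=\min\Big\{\sum_{i=1}^pc_j(t_i;a_i,b_i)\ \Big|\ \prod_i[a_i,b_i]\text{ is an $E$-box containing }t\Big\},
$$

with $\min\emptyset=\infty$. Put $D_j(E):=\frac\alpha2\sup_{t\in T}C_j(t,E)$, and let $N_j(\epsilon)$ be the least size of a set $E\subset T$ with $D_j(E)\le\epsilon$.

Applying Lemma 1 once in each coordinate gives $D(E)\le D_2(E)\le D_1(E)$. Hence

$$
N(\epsilon)\le N_2(\epsilon)\le N_1(\epsilon).
$$

The offset $D_1$ is the usual vertex bound. For $p=1$ and a common $\alpha$, it is the quantity $D(E,\alpha)$ in the stopping test of [16]. The offset $D_2$ uses the best pointwise offset that the vertices of one box can justify, because $\frac\alpha2\sum_i(t_i-a_i)(b_i-t_i)$ belongs to $\mathcal S_\alpha$ and vanishes at those vertices.

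Two of our constructions are unions of shifted grids. For a finite set $U\subset\mathbb R^p$ and $w,M>0$, let

$$
E(U,w,M):=\frac1M\bigcup_{u\in U}\prod_{i=1}^p\Big(\{0,M\}\cup\big([0,M]\cap(u_i+w\mathbb Z)\big)\Big)\subset T .
$$

Then

$$
\#E(U,w,M)\le\#U\,(M/w+3)^p. \tag{4}
$$

## 3 Node counts for box bounds

For $j=1,2$, define

$$
K_j:=\max_{w>0}\int_0^we^{-c_j(s;0,w)}\,ds,\qquad \kappa_j:=4eK_j^2 .
$$

We have $K_1=\max_w we^{-w^2/4}=\sqrt{2/e}$. For $j=2$ the integral equals $2F(w/2)$, where $F(y)=e^{-y^2}\int_0^ye^{s^2}ds$ is Dawson's integral. Its maximum is $0.541044\ldots$ [1, Section 7.1]. Therefore

$$
\kappa_1=8,\qquad \kappa_2=16e\,(\max F)^2=12.73\ldots
$$

Overlapping boxes can share most of their vertices, so comparing the volumes of individual boxes does not bound $\#E$. We use an exponential integral instead. The induction over sections is in the spirit of Talagrand [20].

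**Lemma 2** *For every finite set $E\subset\mathbb R^p$ and $j=1,2$,*

$$
\int_{\mathbb R^p}e^{-C_j(t,E)}\,dt\le K_j^p\,\#E .
$$

*Proof* Let $p=1$. The integrand vanishes outside the convex hull of $E$. The cost $c_j(s;a,b)$ does not decrease when $[a,b]$ is enlarged. Hence $C_j(s,E)=c_j(s;a,b)$ strictly between consecutive nodes $a<b$, and each such gap contributes at most $K_j$.

Now let $p>1$ and write $t=(t',s)$. Let $A$ be the set of last coordinates of the points of $E$, and let $E_a=\{v'\mid(v',a)\in E\}$. Fix $t'$ and put

$$
z_a:=e^{-C_j(t',E_a)},\qquad A_\lambda:=\{a\in A\mid z_a>\lambda\}.
$$

Suppose that the box $B'\times[a,b]$ attains $C_j(t,E)$. Then $B'$ is both an $E_a$-box and an $E_b$-box. Also, $[a,b]$ is an $A_\lambda$-box for every $\lambda<\min\{z_a,z_b\}$. It follows that

$$
e^{-C_j(t,E)}\le\min\{z_a,z_b\}\,e^{-c_j(s;a,b)}\le\int_0^\infty e^{-C_j(s,A_\lambda)}\,d\lambda .
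$$

The inequality between the outer terms also holds when $C_j(t,E)=\infty$. Integrating in $s$ and using the case $p=1$, we obtain

$$
\int_{\mathbb R}e^{-C_j((t',s),E)}\,ds\le K_j\int_0^\infty\#A_\lambda\,d\lambda=K_j\sum_{a\in A}e^{-C_j(t',E_a)} .
$$

Integrate in $t'$, apply the induction hypothesis, and use $\sum_a\#E_a=\#E$. □

**Theorem 1** *For all $p\ge1$ and $\epsilon>0$,*

$$
(\rho/8)^{p/2}\le N_1(\epsilon)\le\big(\sqrt{\rho/8}+2\big)^p,\qquad N_2(\epsilon)\ge(\rho/\kappa_2)^{p/2}.
$$

*Proof* Let $D_j(E)\le\epsilon$, so that $C_j(t,E)\le2p/\rho$ on $T$. Put $\beta=\rho/4$. Since $C_j(\sqrt\beta\,t,\sqrt\beta\,E)=\beta C_j(t,E)$, Lemma 2 gives

$$
e^{-p/2}\le\int_Te^{-\beta C_j(t,E)}\,dt\le K_j^p\beta^{-p/2}\,\#E .
$$

Thus $\#E\ge(\rho/\kappa_j)^{p/2}$. For the upper bound, take the uniform grid with $\lceil\sqrt{\rho/8}\,\rceil$ intervals in each coordinate. □

The next theorem shows that $\kappa_2$ is also sharp. The proof uses random covering, as in [17].

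**Theorem 2** *For every $0<\kappa<\kappa_2$ there are $p_0$ and $\rho_0$ such that $N_2(\epsilon)\le(\rho/\kappa)^{p/2}$ whenever $p\ge p_0$ and $\rho\ge\rho_0$.*

*Proof* Let $w$ attain $K_2$, and let $q$ be the $w$-periodic function that equals $s(w-s)$ on $[0,w]$. The derivative of $w\mapsto w\int_0^1e^{-w^2\theta(1-\theta)}d\theta$ vanishes at the maximizer, which gives

$$
\int_0^wq(s)e^{-q(s)}\,ds=K_2/2 .
$$

Thus $q$ has mean $1/2$ under the probability density $e^{-q}/K_2$ on $[0,w)$.

Fix $\eta>0$ and let

$$
S:=\Big\{s\in[0,w)^p\ \Big|\ \big|\textstyle\sum_iq(s_i)-p/2\big|\le\eta p\Big\}.
$$

For large $p$, the law of large numbers shows that $S$ has probability at least $1/2$ under the product density. On $S$ that density is at most $K_2^{-p}e^{-p/2+\eta p}$. Hence

$$
\operatorname{vol}S\ge\tfrac12K_2^p\,e^{p/2-\eta p}. \tag{5}
$$

Let $k=\lceil w^2/\eta\rceil$ and $\Gamma=(w/k)\{0,\dots,k-1\}^p$. Choose

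$$
J=\big\lceil(1+p\ln k)\,w^p/\operatorname{vol}S\big\rceil
$$

shifts independently and uniformly in $[0,w)^p$. The probability that the shifted copies of $S$, taken modulo $w$, miss some point of $\Gamma$ is at most $k^p\exp(-J\operatorname{vol}S/w^p)<1$. Fix a set $U$ of at most $J$ shifts that covers $\Gamma$. Since $q$ is $w$-Lipschitz, every $y\in\mathbb R^p$ has some $u\in U$ with

$$
\sum_iq(y_i-u_i)\le(1/2+2\eta)p .
$$

Let $M^2=(1+4\eta)\rho/4$ and $E=E(U,w,M)$. Truncating a grid cell at $0$ or $M$ can only decrease $c_2$. Therefore

$$
D_2(E)\le\frac{\alpha}{2M^2}\Big(\frac12+2\eta\Big)p=\epsilon .
$$

By (4) and (5),

$$
\limsup_{p,\rho\to\infty}\frac{(\#E)^{2/p}}{\rho}\le\frac{w^2e^{2\eta}}{eK_2^2}\cdot\frac{1+4\eta}{4w^2}=\frac{(1+4\eta)e^{2\eta}}{\kappa_2}.
$$

This is less than $1/\kappa$ when $\eta$ is small. □

## 4 Smaller node sets

A box bound moves each coordinate once, within an interval that is chosen in advance. In this section, later moves depend on the outcome of earlier ones. Repeated splitting along coordinate lines is standard in the theory of separate convexity [12], and splitting a point among nodes while preserving its mean is the basis of dual quantization [15]. Our task is to choose nodes for which such splittings are cheap.

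### 4.1 A construction from covering codes

A set $\mathcal C\subset\{0,1\}^p$ is a *$\theta$-covering code* if every binary word differs from some word of $\mathcal C$ in at most $\theta p$ positions. Let $H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$. For fixed $\theta\in(0,1/2]$, it is classical [6] that such codes exist with

$$
\#\mathcal C\le\Big\lceil p\,2^p\Big/\binom p{\lfloor\theta p\rfloor}\Big\rceil=2^pe^{-pH(\theta)+o(p)}. \tag{6}
$$

Indeed, this many independent random words fail to cover with probability at most $2^pe^{-p}<1$.

Given $\theta_j$-covering codes $\mathcal C_j$ for $j=0,\dots,m-1$, put

$$
U:=\mathcal C_0+2\mathcal C_1+\dots+2^{m-1}\mathcal C_{m-1}\subset\mathbb Z^p. \tag{7}
$$

The periodic set $U+2^m\mathbb Z^p$ has the form of Construction C of Leech and Sloane [11], which was introduced for sphere packing.

Fix $\phi\in\mathcal S_\alpha$ and a positive integer $M$. For $y\in[0,M]^p$ and $y_i\in[a,b]\subset[0,M]$, to *round $y_i$ in $[a,b]$* means to replace $y_i$ by an endpoint that gives the larger value of $\phi(y/M)$. By Lemma 1, this decreases $\phi(y/M)$ by at most

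$$
\frac{\alpha}{2M^2}(y_i-a)(b-y_i). \tag{8}
$$

We call coordinate $i$ *free* if $0<y_i<M$. The following procedure is used only in the analysis.

**Rounding procedure**

1. Given $t\in T$, set $y=Mt$ and $u=0$. Round each $y_i$ in turn in $[\lfloor y_i\rfloor,\lceil y_i\rceil]$.
2. For $j=0,\dots,m-1$, do the following.
   - (a) For free $i$, let $b_i\in\{0,1\}$ be the parity of $(y_i-u_i)/2^j$. For the other $i$, let $b_i=0$.
   - (b) Choose $c\in\mathcal C_j$ that differs from $b$ in at most $\theta_jp$ positions.
   - (c) For each free $i$ with $b_i\ne c_i$ in turn, round $y_i$ in $[y_i-2^j,y_i+2^j]\cap[0,M]$.
   - (d) Replace $u$ by $u+2^jc$.

We cannot control the direction of a rounding in step (c), since it depends on $\phi$. The procedure works because both directions correct the same binary digit.

**Lemma 3** *For $U$ as in (7) and every positive integer $M$,*

$$
D\big(E(U,2^m,M)\big)\le\frac{\alpha p}{2M^2}\Big(\frac14+\sum_{j=0}^{m-1}4^j\theta_j\Big).
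$$

*Proof* We claim that after step 1 and the first $j$ passes of step 2, the vector $y$ is integral and every free coordinate satisfies

$$
y_i\equiv u_i\pmod{2^j}. \tag{9}
$$

This is clear for $j=0$. Suppose it holds for $j$, so that step (a) is well defined. Coordinates that are not free never move again. A free coordinate with $b_i=c_i$ already satisfies $y_i\equiv u_i+2^jc_i\pmod{2^{j+1}}$. A free coordinate with $b_i\ne c_i$ either reaches $\{0,M\}$ or changes by $\pm2^j$. In the second case it satisfies the same congruence after the change. This proves (9) for $j+1$.

At the end we have $u\in U$, and (9) with $j=m$ shows that $y/M\in E(U,2^m,M)$. By (8), step 1 loses at most $\frac{\alpha}{2M^2}\cdot\frac p4$, and the pass with index $j$ loses at most $\frac{\alpha}{2M^2}4^j\theta_jp$. Starting at a maximizer $t$ of $\phi$ and adding the losses proves the lemma. □

**Theorem 3** *There are absolute constants $p_0$ and $\rho_0$ such that*

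$$
N(\epsilon)\le(\rho/15.3)^{p/2}\qquad\text{whenever } p\ge p_0,\ \rho\ge\rho_0 .
$$

*In this range, $N_1(\epsilon)>1.38^pN(\epsilon)$ and $N_2(\epsilon)>1.09^pN(\epsilon)$.*

*Proof* Take $m=5$ and codes satisfying (6) with

$$
(\theta_0,\dots,\theta_4)=\Big(\frac12,\frac12,\frac7{16},\frac14,\frac1{64}\Big).
$$

Then

$$
\frac14+\sum_j4^j\theta_j=\frac14+\frac12+2+7+16+4=\frac{119}4 .
$$

Let $M=\lceil\sqrt{119\rho/8}\,\rceil$ and $E=E(U,32,M)$. Lemma 3 gives $D(E)\le\epsilon$.

By (6), $\#U\le32^p\exp(-p\sum_jH(\theta_j)+o(p))$. We have $H(1/2)=\ln2$ and

$$
H(7/16)>0.6853,\qquad H(1/4)>0.5623,\qquad H(1/64)>0.0804 .
$$

Since $e^{2.656}>14.23$, it follows from (4) that

$$
\limsup_{p,\rho\to\infty}\frac{(\#E)^{2/p}}\rho\le\frac{119}{8}\,e^{-2\sum_jH(\theta_j)}<\frac{119}{128}\,e^{-2.656}<\frac1{15.3}.
$$

The last assertion follows from Theorem 1. □

**Remark 1** These sets can be used from coarse to fine without losing feasibility. Let $E_0,\dots,E_r$ satisfy $D(E_k)\le d_k$, and give $E_k$ the offset $\epsilon_k=d_k+\dots+d_r$. Then

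$$
\max_{E_{k+1}}g(x,\cdot)+\epsilon_{k+1}\le\max_Tg(x,\cdot)+\epsilon_{k+1}\le\max_{E_k}g(x,\cdot)+\epsilon_k .
$$

This is the monotonicity used in [16, Remark 2]. The sets need not be nested, and the final offset is $d_r$.

### 4.2 Explicit sets in low dimensions

**Theorem 4** *Let $p\in\{2,3,4\}$, $l=\lceil\sqrt{\rho/8}\,\rceil$ and $k=\lceil\sqrt3\,l/2\rceil$. Put $h=1/l$, $w=1/k$ and*

$$
A_0=\{0,w,2w,\dots,1\},\qquad A_1=\{0,1\}\cup\{w/2,3w/2,\dots,1-w/2\}.
$$

*Then $E=\bigcup_{j=0}^l(A_{j\bmod2})^{p-1}\times\{jh\}$ satisfies $D(E)\le\epsilon$, and*

$$
\lim_{\epsilon\to0}\frac{\#E}{N_1(\epsilon)}=(3/4)^{(p-1)/2}.
$$

*Proof* Let $\phi\in\mathcal S_\alpha$ and $t\in T$. Write $t_p$ as a convex combination of the heights of two consecutive layers, and let $\lambda$ be the weight of the odd layer. For $i<p$, let $d_i\in[0,w/2]$ be the distance from $t_i$ to $w\mathbb Z$. The cost $c_2$ of $t_i$ in its cell is $w^2/4-(w/2-d_i)^2$ for $A_0$, and at most $w^2/4-d_i^2$ for $A_1$. Minimizing over $d_i$ gives

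$$
(1-\lambda)(w/2-d_i)^2+\lambda d_i^2\ge\lambda(1-\lambda)w^2/4 .
$$

Apply Lemma 1 first to coordinate $p$, and then to the other coordinates within each of the two layers. We obtain

$$
\frac2\alpha\Big(\phi(t)-\max_E\phi\Big)\le\lambda(1-\lambda)\Big(h^2-\frac{(p-1)w^2}4\Big)+\frac{(p-1)w^2}4 .
$$

Since $3w^2\le4h^2$ and $p\le4$, the coefficient of $\lambda(1-\lambda)$ is nonnegative. The right side is therefore at most

$$
\frac{h^2}4+\frac{3(p-1)w^2}{16}\le\frac{ph^2}4\le\frac{2\epsilon}\alpha .
$$

Finally, $\#E\sim lk^{p-1}$, while $N_1(\epsilon)\sim l^p$ by Theorem 1. □

For example, let $p=2$ and $\epsilon=10^{-4}\alpha$. Then $l=50$, $k=44$ and $\#E=2320$. The uniform grid has 2601 nodes, and every cover using the vertex bound has at least 2500.

In the plane, no lattice has a smaller density than the limiting density in Theorem 4.

**Proposition 1** *Let $\Lambda\subset\mathbb R^2$ be a lattice of determinant $A>0$. Suppose that $\sup_{\mathbb R^2}\phi\le\sup_\Lambda\phi+\epsilon$ for every quadratic $\phi$ whose two pure second derivatives equal $-\alpha$. Then $1/A\ge\frac{\sqrt3}2\cdot\frac{\alpha}{4\epsilon}$.*

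*Proof* Every planar lattice has an obtuse superbase [7], that is, a basis $v_1,v_2$ such that $v_1$, $v_2$ and $v_3=-v_1-v_2$ have pairwise nonpositive inner products. Let $Q_c$ be the symmetric bilinear form of $t_1^2+t_2^2+2ct_1t_2$. For $\{i,j,k\}=\{1,2,3\}$, put $s_k(c)=-Q_c(v_i,v_j)$. These functions are affine in $c$ and nonnegative at $0$. Computing the Gram determinant gives

$$
s_1s_2+s_2s_3+s_3s_1=(1-c^2)A^2. \tag{10}
$$

In particular, $\sum_ks_k(0)\ge\sqrt3A$.

Move $c$ from $0$ in a direction in which $\sum_ks_k(c)$ does not decrease. By (10), some $s_k$ vanishes no later than $|c|=1$. Stop at the first such $c$, and relabel so that $s_3=0$ and $s_1,s_2\ge0$. The quadratic

$$
\phi(yv_1+zv_2)=\frac\alpha2\big(s_2\,y(1-y)+s_1\,z(1-z)\big)
$$

differs from $-\frac\alpha2Q_c(t,t)$ by a linear function, so its pure second derivatives equal $-\alpha$. It is nonpositive on $\Lambda$. Taking $y=z=1/2$ gives $\epsilon\ge\alpha(s_1+s_2)/8\ge\sqrt3\alpha A/8$. □

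## 5 A lower bound for general feasible methods

It remains to see how much further Theorem 3 could be improved. We need a function in $\mathcal S_\alpha$ that is nonpositive on a given node set and large somewhere else.

With $\Phi$ the standard normal distribution function,

$$
I:=\int_0^\infty e^{-s-s^2/2}ds=\sqrt{2\pi e}\,(1-\Phi(1))<0.6557,
$$

so $16eI^2<18.7$. For $\tau>0$, let

$$
\psi(s)=\sqrt{s^2+\tau^2}-\tau,\qquad K=\int_{\mathbb R}e^{-\psi(s)-s^2/2}ds .
$$

Since $K\le2Ie^\tau$, we can fix $\tau$ so small that $\gamma:=\ln\big(18.7/(4eK^2)\big)>0$. Put $\sigma=2/\sqrt\rho$ and $L=\alpha(1+\sigma)/2$.

**Lemma 4** *Let $E\subset T$ and $1\le\#E\le(\rho/18.7)^{p/2}$. Then there is a $C^\infty$ function $V\in\mathcal S_\alpha$ such that $V\le0$ on $E$, $\max_TV\ge(1+\gamma)\epsilon$, and $V$ is $L$-Lipschitz on $T$ with respect to $\|\cdot\|_1$.*

*Proof* For $z\in T$, define

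$$
W_z(t):=\sum_{v\in E}\exp\Big(-\sum_{i=1}^p\psi\Big(\frac{t_i-v_i}\sigma\Big)-\frac{\|v-z\|^2}{2\sigma^2}\Big).
$$

We have

$$
\int_TW_z(z)\,dz\le\#E\,(K\sigma)^p\le(4K^2/18.7)^{p/2}=e^{-(1+\gamma)p/2}.
$$

Fix $z\in T$ with $W_z(z)\le e^{-(1+\gamma)p/2}$, and let

$$
V(t):=-\frac\alpha4\|t-z\|^2-\frac{\alpha\sigma^2}2\ln W_z(t).
$$

Then $V(z)\ge(1+\gamma)\alpha\sigma^2p/4=(1+\gamma)\epsilon$. For $v\in E$, keeping only the term of $v$ in $W_z(v)$ gives $V(v)\le0$.

Since $\psi$ is convex and $|\psi'|\le1$, we have $(e^{-\psi})''\le e^{-\psi}$. Hence

$$
\partial_i^2\ln W_z\le\frac{\partial_i^2W_z}{W_z}\le\sigma^{-2},\qquad|\partial_i\ln W_z|\le\sigma^{-1}.
$$

It follows that $\partial_i^2V\ge-\alpha$ and $|\partial_iV|\le L$ on $T$. □

The method of [16] chooses its nodes adaptively and may recompute $\alpha$ on each cell. To cover both features, we consider deterministic methods that know $f$, $X$, $\alpha$ and $\epsilon$, and that learn about $g$ only through two kinds of queries:

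- A *point query* $(x,t)$ returns $g(x,t)$ and all derivatives of $g$ there. Its node is $t$.
- A *box query* $B=\prod_i[a_i,b_i]\subset T$ returns the exact numbers $\max_{X\times B}(-\partial^2g/\partial t_i^2)$ for $i=1,\dots,p$. Its node is the corner $a$.

**Theorem 5** *For all $p\ge1$ and $\epsilon>0$, we have $N(\epsilon)>(\rho/18.7)^{p/2}$.*

*Moreover, consider the problems with $n=1$, $f(x)=-x$ and $g(x,t)=x+\phi(t)$, where $\phi\in\mathcal S_\alpha$ is $C^\infty$ and $X$ contains a strictly feasible point. Suppose that a deterministic method of the above kind stops with a feasible $\epsilon$-KKT point on every such problem. Then on one of them it uses more than $(\rho/18.7)^{p/2}$ distinct nodes.*

*Proof* The first assertion follows from Lemma 4. For the second we use the standard adversary argument [14], with a rapidly oscillating function that makes box queries uninformative.

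Let $\eta=\gamma\epsilon/5$, $R=Lp+2\epsilon+2\eta$ and $X=[-R,R]$. Suppose that $|\max_T\phi|<R$. Then $-R$ is strictly feasible. Every feasible $x$ satisfies $x<R$, so $N_X(x)\subset(-\infty,0]$ and the inclusion in Definition 2 requires a positive multiplier. Hence every feasible $\epsilon$-KKT point satisfies

$$
-\epsilon\le x+\max_T\phi\le0. \tag{11}
$$

Choose $\omega$ so large that $\alpha/\omega^2\le\eta$ and that $r=2\pi/\omega$ satisfies $Lr\le\eta$. Run the method on

$$
\phi_0(t)=\alpha\omega^{-2}\cos\big(\omega(t_1+\dots+t_p)\big)\in\mathcal S_\alpha,
$$

and let $E$ be its set of nodes. This set is nonempty. Otherwise the method would return the same point for $\phi_0$ and $\phi_0+2\epsilon$, contrary to (11).

Suppose that $\#E\le(\rho/18.7)^{p/2}$, and take $V$ from Lemma 4. Let $\chi$ be a smooth convex function with $\chi(s)=|s|$ for $|s|\ge\eta$. Put

$$
\mu(a,b)=\tfrac12\big(a+b+\chi(a-b)\big),\qquad\phi_1=\mu(\phi_0,V-3\eta).
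$$

The function $\mu$ is convex, is nondecreasing in each argument, and satisfies $\mu(a+s,b+s)=\mu(a,b)+s$. Thus $\phi_1$ is smooth and belongs to $\mathcal S_\alpha$. Since $0\le\mu(a,b)-\max\{a,b\}\le\eta/2$ and $V\le Lp$ on $T$,

$$
\epsilon+2\eta\le\max_T\phi_1<R. \tag{12}
$$

Within $\ell_1$-distance $r$ of $E$, we have $V-3\eta\le-2\eta\le\phi_0-\eta$, and hence $\phi_1=\phi_0$. Every point query of the run therefore has the same answer for both functions.

The same is true of every box query of the run. If $\|b-a\|_1\le r$, the two functions and their derivatives agree on the box. Otherwise, the segment from $a$ to $b$ contains a point within $\ell_1$-distance $r$ of $a$ at which the cosine equals 1. All $p$ answers then equal $\alpha$ for both functions.

The method thus returns the same $x$ for $\phi_0$ and $\phi_1$. By (11),

$$
\max_T\phi_1\le\max_T\phi_0+\epsilon\le\eta+\epsilon,
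$$

which contradicts (12). □

## 6 Conclusions

Under the coordinatewise curvature bound (2) with a common $\alpha$, no arrangement of boxes asymptotically improves on the uniform grid when the vertex offset of [16, 21] is used. The best pointwise offset for a single box raises the constant in $(\rho/\kappa)^{p/2}$ from 8 to exactly $16e(\max F)^2=12.73\ldots$ as $p,\rho\to\infty$. Applying the same one-dimensional estimate at several scales raises it to at least 15.3, while the discretized problem keeps the form (3). For large $p$ and $\rho$, the resulting node sets are within a factor $1.11^p$ of the worst-case lower bound in Theorem 5.

The best constant between 15.3 and 18.7 remains open, as does the optimality of the planar sets of Theorem 4 among nonlattice sets. Our bounds count nodes and do not address the number of iterations needed to solve (3).
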